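\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\SOA}{\mathrm{SOA}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Real}{\mathrm{Real}}
\newcommand{\Match}{\mathsf{Match}}
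\newcommand{\Far}{\mathsf{Far}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{When Can We Privately Assess Data Sharing?\\ A Characterization for All Hypothesis Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties hold private labeled datasets of size $n$ and want to know whether one classifier from a class $\cH$ fits both. Haghifam, Patel, Blum, Fanti and Ziani asked for the smallest \emph{resolution} $t$ at which a two-party differentially private protocol can separate ``no mistakes'' from ``at least $t$ mistakes''. They gave bounds for thresholds and halfspaces on finite domains.

We determine exactly which classes admit a small resolution. Under $(\eps,\delta)$-privacy with inverse-polynomial $\delta\ll 1/n$, there are three cases. If $\cH$ has finite Littlestone dimension, a non-interactive protocol achieves $t=\mathrm{polylog}(n)$, however large the domain and the class are. If the Littlestone dimension is infinite and the VC dimension is finite, every interactive protocol needs $t\ge(1-o(1))n$. If the VC dimension is infinite, every protocol needs $t=\Omega(\sqrt n)$, and this is tight for the class of all functions. The upper bound comes from a private reduction of any Littlestone class to a finite class, which changes each hypothesis on only polylogarithmically many records. It also gives relative-error query release with no dependence on the size of the domain or the number of queries.

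Under pure privacy, we characterize the VC classes with $t=o(n)$ by communication complexity. We also show that, at constant VC dimension, testing is at most exponentially cheaper than learning.
\end{abstract}

\section{Introduction}

A hospital that is offered another hospital's records would like to know, before any agreement is signed, whether a common model can explain the two collections. Neither side can find out alone, and neither may show its records to the other. Haghifam, Patel, Blum, Fanti and Ziani~\cite{HPBFZ} cast this as a testing problem under two-party differential privacy (DP). For thresholds and halfspaces on a domain of size $m$, they showed that the parties can detect a number of conflicts that depends on $m$ but not on the size of the datasets. They also found that testing thresholds is exponentially cheaper than learning them.

Both of their main protocols use the geometry of the class, and both degrade as the domain grows. But the parties may have any class in mind, and records such as names or network logs come from domains with no useful size bound. For private \emph{learning}, it is known which classes can be handled in this generality: those of finite Littlestone dimension~\cite{ALMM,BLM}. This paper answers the corresponding question for private testing.

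\subsection{Problem Formalization}

Let $\cX$ be a finite or countable domain\footnote{Countability only avoids questions of measurability. The lower bounds pass to larger domains by restriction, and Algorithm~\ref{alg:main} is defined on any set.} and let $\cH\subseteq\{\pm1\}^{\cX}$ be a nonempty public class. Alice and Bob hold multisets $S_A$ and $S_B$, each of $n$ records from $\cX\times\{\pm1\}$. Put
\[
\opt_\cH(S_A,S_B)=\min_{h\in\cH}\ \sum_{(x,y)\in S_A+S_B}\ind{h(x)\ne y},
\]
where $+$ is union with multiplicity. We use the testers of \cite{HPBFZ}, allowing mixed labels and $\delta\ge0$.

\begin{definition}[Tester and resolution]
An \emph{$(\eps,\delta)$-tester with resolution $t$} is an $(\eps,\delta)$-DP two-party protocol (Definition~\ref{def:dp}) with two properties. If $\opt_\cH=0$, it outputs $\Match$ with probability at least $0.9$. If $\opt_\cH\ge t$, it outputs $\Far$ with probability at least $0.9$. We write $t_\cH(n,\eps,\delta)$ for the least positive integer $t$ for which such a tester exists at dataset size $n$.
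\end{definition}

Rounds, communication and computation are unrestricted. The value $t=2n+1$ is achieved vacuously, while a curator would achieve $O(1/\eps)$ for every class. The main question of \cite{HPBFZ} is the size of $t_\cH$ for a given class. We address it in the following form.

\begin{center}
\fbox{\textbf{For which classes $\cH$ does the resolution stay small as the datasets grow?}}
\end{center}

\subsection{Our Results}

\subsubsection{A Characterization for All Classes}

\begin{theorem}[Informal version of Corollary~\ref{cor:order}, Theorems~\ref{thm:vc} and~\ref{thm:tester}, and Proposition~\ref{prop:all}]\label{thm:main}
Fix $\eps\in(0,1]$ and $a>1$, and let $t(n)=t_\cH(n,\eps,n^{-a})$.
\begin{enumerate}
\item If $\cH$ has finite Littlestone dimension, then $t(n)=\widetilde O(\log^{4.5}n)$, by a non-interactive protocol.
\item If $\cH$ has infinite Littlestone dimension and finite VC dimension, then $t(n)\ge n-O(\sqrt{n\log n})$.
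\item If $\cH$ has infinite VC dimension, then $t(n)=\Omega(\sqrt n)$. For the class of all functions on an infinite domain, $t(n)=\Theta(\sqrt n)$.
\end{enumerate}
\end{theorem}

The theorem has the following consequences.
\begin{itemize}
\item \textbf{Testing and learning are possible for the same classes.} Four properties of $\cH$ are equivalent: resolution $o(\sqrt n)$, resolution $\mathrm{polylog}(n)$, finite Littlestone dimension, and (by \cite{ALMM,BLM}) approximate-DP learnability. No class has resolution $\Theta(n^{1/3})$, for example.
\item \textbf{Simple classes can be the hardest.} For thresholds or halfspaces over the rationals, no tester can separate perfectly compatible data from all data on which every hypothesis errs on $49\%$ of the records. For the class of all functions, this is easy.
\item \textbf{Interaction stops helping for thresholds.} On $m$ points, every protocol needs $t=\Omega(\min\{n,\log^*(m)/\eps\})$. A single message from Alice nearly achieves this (Remark~\ref{rem:tight}). The exponential benefit of interaction found in \cite{HPBFZ} is therefore specific to pure DP.
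\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Class} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
Finite Littlestone dimension & $\widetilde O(\log^{4.5}n)$, every class & $\Omega(\log n)$, some class\\
Infinite Littlestone, finite VC & $2n+1$ (vacuous) & $(1-o(1))n$, every class\\
Infinite VC dimension & $O(\sqrt n)$, some class & $\Omega(\sqrt n)$, every class\\
\bottomrule
\end{tabular}
\caption{Resolution for fixed $\eps$ and $\delta=n^{-a}$ with $a>1$. The $\Omega(\log n)$ bound is Example~\ref{ex:pairs}.}
\end{table}

\subsubsection{Estimating the Joint Loss}

Our protocol does more than test, and its error is polynomial in the relevant dimensions.

\begin{theorem}[Informal version of Theorems~\ref{thm:release} and~\ref{thm:tester}]
Let $\cH$ have Littlestone dimension $\ell$ and dual Littlestone dimension $\ell^*$. One $(\eps,\delta)$-DP message suffices to estimate the number of mistakes of all $h\in\cH$ at once, within a factor $1\pm\zeta$ and an additive error
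\[
\frac{\mathrm{poly}\bigl(\ell,\ell^*,\log(n/\delta)\bigr)}{\zeta\eps},
\]
up to factors polylogarithmic in $1/(\zeta\eps)$. One message from each party gives the same approximation to $\opt_\cH$.
\end{theorem}

A guarantee of this form was known for finite classes on finite domains, with error growing in both $\log|\cH|$ and $\log|\cX|$~\cite{PREM}. For general Littlestone classes, the sanitizers of \cite{BoLM,GGKM} have additive error polynomial in $n$.

\subsubsection{Pure Differential Privacy}

The lower bounds of Theorem~\ref{thm:main} also hold for $\delta=0$, but there finite Littlestone dimension is no longer enough. Let $\Real_k(\cH)$ be the non-private communication problem in which each party has $k$ labeled records and they must decide whether $\opt_\cH=0$.

\begin{theorem}[Informal version of Theorems~\ref{thm:pure} and~\ref{thm:learn} and Example~\ref{ex:pairs}]
Let $\cH$ have VC dimension $d<\infty$.
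\begin{enumerate}
\item $t_\cH(n,\eps,0)=o(n)$ if and only if every $\Real_k(\cH)$ has finite randomized communication complexity.
\item On a finite domain, a pure tester with resolution $t$ at size $n\gtrsim d^2t$ yields a pure private learner that uses $O(e^{O(\eps d^2t)})$ examples.
\item There is no converse. Some class is learnable under pure DP from $O(1)$ examples on every finite subdomain, yet has $t_\cH(n,\eps,0)>n$ for all $n$.
\end{enumerate}
\end{theorem}

By part~2, the exponential gap between testing and learning in \cite{HPBFZ} is the largest possible at constant VC dimension.

\paragraph{What we do not prove.} Our algorithms are not computationally efficient. We do not determine $t_\cH$ up to constants for each class. In particular, we do not address the gap between $d$ and $d^3$ in the pure-DP halfspace bounds of \cite{HPBFZ}.

\subsection{Technical Overview}

\subsubsection{Lower Bounds: Order and Intersection Are Invisible}

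The lower bounds of \cite{HPBFZ} rest on group privacy for the whole secret, which says nothing once $t\gg\log(1/\delta)/\eps$. We argue one record at a time.

A class of infinite Littlestone dimension contains arbitrarily many thresholds. We show that, on a suitable subset of an ordered domain, a private protocol cannot tell how the two datasets interleave. Any interleaving can be sorted by swapping adjacent records, one of Alice's and one of Bob's. Detecting a single swap is an instance of Greater-Than, which a protocol with bounded likelihood ratios cannot solve on a large domain. Approximate DP does not bound the likelihood ratios, so we first truncate each party's factor of the transcript density. This preserves the product structure and costs $O(n\delta)$ once, for all $n^2$ swaps together. Ramsey's theorem lets us chain the swaps. When the VC dimension is finite, some interleaving is far from realizable, and part~2 of Theorem~\ref{thm:main} follows.

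When the VC dimension is infinite, every interleaving may be realizable. Here we compare sparse disjoint sets with independent sets of the same density. We show that the two transcript distributions are within KL divergence $O(t^2\eps^2/n+t\delta)$, where $t$ is the order of the intersection in the independent case.

\subsubsection{Algorithm: Making a Littlestone Class Finite}

Each party maintains a public partition of the domain into cells. Each cell predicts one value for every query, and the points at which this prediction is wrong form the \emph{exceptional set} of the query. While some exceptional set holds many records, the party selects a heavy set and cuts the cells along it. At the end, every query is constant on the cells apart from a few records, and a mechanism for finite domains applies.

There may be about $n$ rounds, so composition is too costly. We choose the predictions so that a point can lie in at most $\ell^*$ selected sets, and we charge a record only for those. This needs a selection rule for an infinite family in which a record influences only the sets that contain it. To obtain one, we enlarge the family and give each set a \emph{grade}. A set is scored by the number of its records that it must lose before a set of higher grade covers the rest. Few sets have a positive score, and a heavy set guarantees a high score somewhere.

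\subsection{Related Work}

\paragraph{Two-party DP.} McGregor et al.~\cite{MMPRTV} proved that estimating the inner product of two bit vectors requires additive error $\widetilde\Omega(\sqrt n)$; see also \cite{CGKM,HMST}. Their hard inputs have large inner product, so the bound does not apply to a tester that only has to recognize zero. Theorem~\ref{thm:vc} covers that case. Its first two steps follow the method of Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} for testing correlation with limited communication.

\paragraph{Private learning and the Littlestone dimension.} The $\log^*$ lower bounds for thresholds in the central model are due to Bun et al.~\cite{BNSV} and Alon et al.~\cite{ALMM}, whose use of Ramsey's theorem we adopt. These bounds concern a single algorithm that outputs a point or a hypothesis, and they do not extend to interactive protocols with a one-bit output. Our adjacent swaps are modeled on Shelah's analysis of unstable formulas~\cite{She}. Hilbert's inequality is the usual tool for bounding the margin of Greater-Than~\cite{FSSS}. Our grades adapt the irreducible classes of Ghazi et al.~\cite{GGKM}, and Lemma~\ref{lem:count} is a variant of Lyu's decomposition argument~\cite{Lyu}. For recent bounds on private learning, see \cite{MY26,ST}.

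\paragraph{Private query release.} A class can be sanitized with error $o(n)$ exactly when its Littlestone dimension is finite~\cite{BoLM,GGKM}. For finite workloads under pure DP, Fitzsimons~\cite{Fit} obtained additive error of order $\sqrt n$ times logarithmic factors. Relative error for general finite workloads is due to Ghazi et al.~\cite{PREM}, whose mechanism PREM is our last step. Our privacy analysis combines the set-cover argument of Gupta et al.~\cite{GLMRT} with sparse selection~\cite{BNS}. Our partition is reminiscent of the stable regularity lemma~\cite{MS}.

\section{Preliminaries}

\subsection{Notation and Dimensions}

We identify subsets of a domain with their indicator functions. For a multiset $S$ and a set $P$, $|S\cap P|$ counts records with multiplicity, and $f(S)=\sum_{z\in S}f(z)$. Information is measured in nats. The notation $\widetilde O(x)$ hides factors polylogarithmic in $x$.

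A class $V$ of binary functions \emph{shatters} a complete binary tree, with internal nodes labeled by points, if every root-to-leaf path is followed by a member of $V$. The \emph{Littlestone dimension} $\Ldim(V)$ is the largest depth of a shattered tree, with $\Ldim(\emptyset)=-1$. It is at least the VC dimension. The \emph{dual} Littlestone dimension is that of the functions $v\mapsto v(z)$, indexed by points $z$.

For nonempty $V\subseteq\{0,1\}^{\cZ}$ of finite dimension, set $\SOA_V(z)=1$ if $\{v\in V:v(z)=1\}$ has the same dimension as $V$, and $\SOA_V(z)=0$ otherwise. The two restrictions at $z$ cannot both keep the dimension, so~\cite{Lit}
\begin{equation}\label{eq:soa}
\Ldim\{v\in V: v(z)\ne\SOA_V(z)\}<\Ldim(V)\qquad\text{for every }z.
\end{equation}

We say that $\cH$ \emph{contains $m$ thresholds} if there are points $x_1,\dots,x_m$ and $h_1,\dots,h_m\in\cH$ with $h_i(x_j)=+1$ exactly when $j\ge i$. Appendix~\ref{app} states the published results that we use.

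\subsection{Two-Party DP}

Two distributions are \emph{$(\eps,\delta)$-close} if each gives every event at most $e^\eps$ times the probability that the other gives it, plus $\delta$. Two datasets are \emph{neighbors} if they differ by the replacement of one record.

\begin{definition}[\cite{MMPRTV}]\label{def:dp}
An algorithm is $(\eps,\delta)$-DP if its outputs on neighbors are $(\eps,\delta)$-close. A two-party protocol is $(\eps,\delta)$-DP if, for each fixed input of one party, that party's view is $(\eps,\delta)$-DP as a function of the other party's input.
\end{definition}

Protocols terminate almost surely. The \emph{transcript} consists of the public coins and all messages, and it determines the output. It belongs to both views, so it is DP in both inputs. We use three standard facts.

\emph{Factorization.} There are a measure $\nu$ and functions $\phi_a,\psi_b\ge0$ such that the transcript on inputs $(a,b)$ has density $\phi_a\psi_b$ with respect to $\nu$. To get $\nu$, draw each message from a fixed positive mixture, over the speaker's inputs, of its conditional law given the past. Then $\phi_a$ and $\psi_b$ are the products of the densities of Alice's and of Bob's messages.

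\emph{Group privacy.} Replacing $r$ records gives $(r\eps,re^{r\eps}\delta)$-close distributions.

\emph{Tail bound.} If densities $q,q'$ are $(\lambda,\delta)$-close and $E=\{q>2e^\lambda q'\}$, then $q(E)\le e^\lambda q'(E)+\delta\le q(E)/2+\delta$. Hence
\begin{equation}\label{eq:tail}
q(E)\le2\delta.
\end{equation}

\section{Classes of Infinite Littlestone Dimension}

In both lower bounds of this section, Alice has only negative records and Bob only positive ones. They therefore apply to the disjoint-label setting of \cite{HPBFZ} as well.

\subsection{Lower Bound for Finite VC Dimension}

A \emph{split} of a set of $2s$ integers is a partition into two increasing $s$-tuples $(a,b)$. The \emph{sorted} split gives the $s$ smallest elements to $a$.

\begin{lemma}[Order is invisible]\label{lem:order}
There is a universal constant $C$ with the following property. Let $s\ge1$ be an integer, $\lambda\ge1$, and $\log^*m\ge C(s+\lambda)$. Consider a protocol on inputs $a,b\in[m]^s$ in which changing any one entry gives $(\lambda,\frac1{40s})$-close transcripts. Let $\acc(a,b)$ be the probability of $\Match$. Then there is a set of $2s$ points in $[m]$ such that the value of $\acc$ on each of its splits is within $0.2$ of the value on its sorted split.
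\end{lemma}

\begin{proof}
Put $K=2e^\lambda$, $\xi=1/(20s^2)$ and $w=\lceil\exp(2+\pi K^2/\xi)\rceil$.

\medskip\noindent\textbf{Step 1: truncation.} Let $a^{(i)}$ be $a$ with its $i$th entry replaced by $1$. Define
\[
\widetilde\phi_a=\phi_a\cdot\ind{\phi_a\le K\phi_{a^{(i)}}\text{ for all }i},\qquad
\widetilde\psi_b=\psi_b\cdot\ind{\psi_b\le K\psi_{b^{(j)}}\text{ for all }j},
\]
and $\widetilde\acc(a,b)=\int_{\Match}\widetilde\phi_a\widetilde\psi_b\,d\nu$. By \eqref{eq:tail}, each of the $2s$ conditions fails with probability at most $1/(20s)$ on input $(a,b)$. Thus
\begin{equation}\label{eq:trunc}
0\le\acc(a,b)-\widetilde\acc(a,b)\le0.1 .
\end{equation}

\noindent\textbf{Step 2: a homogeneous set.} A split is described by a word $\omega$ with $s$ letters $A$ and $s$ letters $B$, which lists the owners of the points in increasing order. Color each $2s$-subset of $[m]$ by the vector of the numbers $\lfloor\widetilde\acc/\xi\rfloor$ on its splits, indexed by $\omega$. There are at most $(20s^2+1)^{4^s}$ colors. By Lemma~\ref{lem:ramsey}, if $C$ is large enough, there is a set $V$ of $w+2s-2$ points whose $2s$-subsets all have one color $(c_\omega)_\omega$.

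\medskip\noindent\textbf{Step 3: one swap.} Let $\omega$ and $\omega'$ differ by swapping the letters at positions $k$ and $k+1$. We claim that $|c_\omega-c_{\omega'}|\le1$.

Assign the lowest $k-1$ and the highest $2s-k-1$ points of $V$ to the parties as the two words prescribe. Number the remaining $w$ points $1,\dots,w$ in increasing order. Let $a(x)$ be Alice's tuple after she also receives point number $x$, and define $b(y)$ likewise. The pair $(a(x),b(y))$ is a split with one of the two words if $x<y$, and with the other if $x>y$.

The new point has the same index $i$ in every $a(x)$, so $a'=a(x)^{(i)}$ does not depend on $x$. Similarly, $b'=b(y)^{(j)}$ does not depend on $y$. With the convention $0/0=0$, set
\[
u_x=\widetilde\phi_{a(x)}/\phi_{a'},\qquad v_y=\mathbf 1_{\Match}\,\widetilde\psi_{b(y)}/\psi_{b'} .
\]
These functions take values in $[0,K]$, and
\[
G(x,y):=\widetilde\acc(a(x),b(y))=\int u_xv_y\,\phi_{a'}\psi_{b'}\,d\nu .
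\]
Since $\phi_{a'}\psi_{b'}$ is a probability density, Hilbert's inequality (Lemma~\ref{lem:hilbert}) under the integral gives
\[
\Bigl|\sum_{x>y}\frac{G(x,y)-G(y,x)}{x-y}\Bigr|\le\pi K^2w .
\]
If $|c_\omega-c_{\omega'}|\ge2$, all numerators have the same sign and magnitude at least $\xi$. The left side is then at least $\xi\sum_{r=1}^{w-1}(w-r)/r\ge\xi w(\ln w-1)>\pi K^2w$. This contradiction proves the claim.

Every word can be sorted with at most $s^2$ swaps. So on any $2s$-subset of $V$, the value of $\widetilde\acc$ on each split is within $(s^2+1)\xi\le0.1$ of its value on the sorted split. Now apply \eqref{eq:trunc}.
\end{proof}

\begin{theorem}\label{thm:order}
Let $\cH$ have VC dimension $d<\infty$ and contain $m$ thresholds, and let $\delta\le1/(120n)$. Let $r,s$ be positive integers with $r\eps\le1$, $rs\le n$ and $\log^*m\ge2Cs$. Then
\[
t_\cH(n,\eps,\delta)>r\Bigl(s-\sqrt{(d+1)s\ln(2s+1)}\Bigr).
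\]
If $\cH$ is the class of thresholds on $m$ points, then $t_\cH(n,\eps,\delta)>rs$.
\end{theorem}

\begin{proof}
Given $a\in[m]^s$, Alice takes $r$ copies of each $(x_{a_i},-1)$ and pads to size $n$ with $(x_1,-1)$. Given $b$, Bob takes $r$ copies of each $(x_{b_j},+1)$ and pads with $(x_m,+1)$. They run a tester with resolution $t$. By group privacy, changing one entry gives $(1,3r\delta)$-close transcripts, and $3r\delta\le1/(40s)$.

Take the $2s$ points given by Lemma~\ref{lem:order}. Their sorted split is realized by $h_{b_1}$. Hence every split is accepted with probability at least $0.7$, and so every split has $\opt_\cH<t$. For thresholds, the split that gives Alice the $s$ largest points has $\opt_\cH\ge rs$.

In general, view a split as a balanced labeling of the $2s$ points, and put $\Delta=\sqrt{(d+1)s\ln(2s+1)}$. The class induces at most $(2s+1)^d$ labelings. By Hoeffding's inequality, each is within Hamming distance $s-\Delta$ of at most $4^se^{-\Delta^2/s}$ labelings. This accounts for at most $4^s/(2s+1)<\binom{2s}s$ labelings. So some split has $\opt_\cH\ge r(s-\Delta)$.
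\end{proof}

\begin{corollary}\label{cor:order}
Let $\eps\le1$ and $\delta\le1/(120n)$. If $\cH$ has VC dimension $d<\infty$ and infinite Littlestone dimension, then
\[
t_\cH(n,\eps,\delta)>n-\sqrt{(d+1)n\ln(2n+1)}.
\]
For thresholds on $m$ points, with $m$ above a universal constant, $t_\cH(n,\eps,\delta)=\Omega(\min\{n,\log^*(m)/\eps\})$.
\end{corollary}

\begin{proof}
In the first case $\cH$ contains arbitrarily many thresholds (Lemma~\ref{lem:lit}), and we take $r=1$ and $s=n$. In the second, take $r=\min\{n,\lfloor1/\eps\rfloor\}$ and $s=\min\{\lfloor n/r\rfloor,\lfloor\log^*(m)/(2C)\rfloor\}$.
\end{proof}

\begin{remark}[Tightness]\label{rem:tight}
The range of $\delta$ is optimal up to a factor $O(d\log n)$. Publishing each record independently with probability $\delta$ is $(0,\delta)$-DP. If $\opt_\cH\ge t$, the published records are realizable with probability at most $(2n+1)^de^{-\delta t}$.

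The bound for thresholds is also nearly attained. The baseline tester of \cite{HPBFZ} only needs Alice to send a private interior point of her $\lfloor t/2\rfloor$ largest records. With the interior-point algorithm of \cite{CLNSS}, its resolution is $\widetilde O(\log^*m)\cdot\mathrm{polylog}(1/\delta)/\eps$.
\end{remark}

\subsection{Lower Bound for Large VC Dimension}

Let $0<p\le1/4$. Let $\mu_0$ be the distribution on $\{0,1\}^2$ with mass $p$ on each of $(1,0)$ and $(0,1)$, and the rest on $(0,0)$. Let $\mu_1$ be the product of its marginals.

\begin{lemma}[Intersection is invisible]\label{lem:kl}
Let $\eps\le1$. Consider a protocol on inputs in $\{0,1\}^N\times\{0,1\}^N$ in which flipping any one bit gives $(\eps,\delta)$-close transcripts. Let $P_0$ and $P_1$ be the laws of the transcript under $\mu_0^N$ and $\mu_1^N$. Then
\[
\KL(P_0\|P_1)\le Np^2(32p\eps^2+44\delta).
\]
\end{lemma}

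\begin{proof}
Let $(X,Y)\sim\mu_0^N$, and let $T$ be the transcript.

\medskip\noindent\textbf{Step 1: from divergence to information.} We have $I(X;Y)=\KL(\mu_0^N\|\mu_1^N)$. By the chain rule, this equals $\KL(P_0\|P_1)$ plus the expected divergence between the two posteriors of $(X,Y)$ given $T$. Under $\mu_1^N$ the posterior is a product measure, by factorization. The divergence of a joint law from a product measure is at least its mutual information. Thus
\[
\KL(P_0\|P_1)\le I(X;Y)-I(X;Y\mid T).
\]

\noindent\textbf{Step 2: reduction to one coordinate.} Let $U_i=(T,X_{<i},Y_{>i})$. The chain rule gives
\[
I(X;Y\mid T)=\sum_iI(X_i;Y\mid T,X_{<i})\ge\sum_iI(X_i;Y_i\mid U_i).
\]
It is therefore enough to show, for each $i$, that
\begin{equation}\label{eq:single}
I(X_i;Y_i)-I(X_i;Y_i\mid U_i)\le p^2(32p\eps^2+44\delta).
\end{equation}
For each $(x,y)\in\{0,1\}^2$, including $(1,1)$, let $q_{xy}$ be the density of $U_i$ when coordinate $i$ is $(x,y)$ and the others are drawn from $\mu_0$. Given $(X_{<i},Y_{>i})$, the vectors $X_{>i}$ and $Y_{<i}$ are independent. Factorization then shows that $q_{xy}=\alpha_x\beta_y$ for some functions $\alpha_x,\beta_y\ge0$. Densities whose indices differ in one bit are $(\eps,\delta)$-close.

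\medskip\noindent\textbf{Step 3: an integral formula.} A distribution with masses $a,b,1-a-b$ on $(1,0),(0,1),(0,0)$ has mutual information
\[
(1-a-b)\ln(1-a-b)-(1-a)\ln(1-a)-(1-b)\ln(1-b)=ab\iint\frac{dv\,dw}{1-a-b+va+wb},
\]
with $(v,w)$ ranging over $[0,1]^2$. Indeed, the left side vanishes when $ab=0$, and its mixed derivative is $1/(1-a-b)$. In particular,
\[
I(X_i;Y_i)=p^2\iint\frac{dv\,dw}{D},\qquad\text{where }D=1-2p+vp+wp\in[\tfrac12,1].
\]

Let $G=\{0<q_{11}\le6\min(q_{01},q_{10})\}$. By \eqref{eq:tail}, $q_{11}(G^c)\le4\delta$. On $G$, put $A=\alpha_1/\alpha_0$ and $B=\beta_1/\beta_0$. The variable $U_i$ has density $q=(1-2p)q_{00}+pq_{10}+pq_{01}$, and its posterior has $a=pq_{10}/q$ and $b=pq_{01}/q$. Apply the formula to this posterior, use $q_{10}q_{01}=q_{00}q_{11}$, and drop the nonnegative contribution of $G^c$. This gives
\[
I(X_i;Y_i\mid U_i)\ge p^2\iint\int_G\frac{q_{11}}{D+vp(A-1)+wp(B-1)}\;dv\,dw .
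\]
Suppose that $\Gamma\ge0$ bounds both $\int_Gq_{11}(A-1)$ and $\int_Gq_{11}(B-1)$ from above. Since $1/(D+z)\ge1/D-z/D^2$ whenever $D+z>0$, the left side of \eqref{eq:single} is at most $p^2(8\delta+4p\Gamma)$.

\medskip\noindent\textbf{Step 4: using privacy.} It remains to show that $\Gamma=8\eps^2+36\delta$ works. By symmetry we consider only $A$, which equals $q_{11}/q_{01}$. We have
\[
\int_Gq_{11}(A-1)=\int_Gq_{01}(A-1)^2+\int_G(q_{11}-q_{01}).
\]
The last term is at most $q_{01}(G^c)\le4e\delta+\delta\le12\delta$. Let $\bar A$ be the point of $[e^{-\eps},e^\eps]$ nearest to $A$. As $0<A\le6$ on $G$, we have $(A-1)^2\le8\eps^2+12|A-\bar A|$. Finally,
\[
\int_Gq_{01}|A-\bar A|\le\int(q_{11}-e^\eps q_{01})_++\int(e^{-\eps}q_{01}-q_{11})_+\le2\delta .
\]
Adding the terms gives $8\eps^2+36\delta$.
\end{proof}

\begin{theorem}\label{thm:vc}
There is a universal constant $c>0$ such that, if $\cH$ shatters a set of size $d\ge4$ and $\eps\le1$, then
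\[
t_\cH(n,\eps,\delta)\ge c\min\Bigl\{n,\ d,\ \frac{\sqrt n}{\eps},\ \frac{d^{1/3}}{\eps^{4/3}},\ \frac1\delta\Bigr\}.
\]
In particular, infinite VC dimension implies $t_\cH(n,\eps,\delta)\ge c\min\{n,\sqrt n/\eps,1/\delta\}$.
\end{theorem}

\begin{proof}
Take a tester with resolution $t$ and put $p=\max\{4000t/n,\sqrt{80t/d}\}$. If $p>1/4$ we are done. Otherwise let $N=\lceil20t/p^2\rceil\le40t/p^2$. Then $N\le d/2\le d-2$ and $Np\le n/100$.

Identify $[N]$ with shattered points, and reserve one further shattered point for each party. Given a subset of $[N]$, a party keeps its first $n$ elements and, if there are fewer, pads with the reserved point. Alice labels her records $-1$ and Bob labels his $+1$. Flipping one bit of a subset replaces at most one record, so Lemma~\ref{lem:kl} applies.

Under $\mu_0^N$ the subsets are disjoint and $\opt_\cH=0$. Under $\mu_1^N$, each subset has more than $n$ elements with probability at most $0.01$, by Markov's inequality. Their intersection has a binomial size with mean at least $20t$, so it is smaller than $t$ with probability at most $0.01$. Thus $\opt_\cH\ge t$ with probability at least $0.97$.

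The acceptance probabilities differ by at least $0.9-0.13=0.77$. Pinsker's inequality now gives
\[
1\le\KL(P_0\|P_1)\le40t(32p\eps^2+44\delta).
\]
So $t\delta=\Omega(1)$ or $tp\eps^2=\Omega(1)$. Substituting the value of $p$ finishes the proof.
\end{proof}

A standard sketch~\cite{CCF} shows that the exponent $1/2$ cannot be raised.

\begin{proposition}\label{prop:all}
For $\cH=\{\pm1\}^\cX$ and $\eps\le1$, we have $t_\cH(n,\eps,0)=O(\sqrt n/\eps)$.
\end{proposition}

\begin{proof}
We may assume $\eps^2n\ge1$, since otherwise the vacuous bound suffices. Let $c_U(x,y)$ be the multiplicity of $(x,y)$ in $S_U$, and let
\[
Q=\sum_{U,V\in\{A,B\}}\sum_x\min\{c_U(x,+1),c_V(x,-1)\}.
\]
Then $Q\ge\opt_\cH$, and $Q=0$ when $\opt_\cH=0$. So it suffices to estimate $Q$ within $O(\sqrt n/\eps)$. Each term with $U=V$ has sensitivity one, and its owner releases it with Laplace noise of scale $2/\eps$.

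The other two terms sum to the size of the intersection of the $n$-element sets
\[
\{(x,y,j):1\le j\le c_A(x,y)\}\quad\text{and}\quad\{(x,y,j):1\le j\le c_B(x,-y)\}.
\]
Public coins give each triple a uniform sign and a uniform bucket among $J=\lceil\eps^2n\rceil$. Each party releases the signed count in every bucket, with Laplace noise of scale $4/\eps$. The inner product of the two releases is unbiased, with variance $O(n^2/J+n/\eps^2+J/\eps^4)=O(n/\eps^2)$. Chebyshev's inequality gives the claim. Each party's two releases are $(\eps/2)$-DP each.
\end{proof}

\section{Classes of Finite Littlestone Dimension}\label{sec:alg}

Let $\cF\subseteq\{0,1\}^{\cZ}$ be a nonempty class of queries with Littlestone dimension at most $\ell$ and dual Littlestone dimension at most $\ell^*$, where $\ell,\ell^*\ge1$. Fix $\eps\in(0,1]$ and $\delta,\beta\in(0,1/2]$, and write
\[
\Lambda=\ell+\ell^*+\ln\frac{n}{\eps\delta\beta}.
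\]

\begin{theorem}[Private reduction to a finite class]\label{thm:reduce}
There is an $(\eps,\delta)$-DP algorithm that takes a multiset $S$ of $n$ points of $\cZ$ and outputs the following:
\begin{itemize}
\item a partition of $\cZ$ into $N\le2^{O(\ell^*\Lambda)}$ parts;
\item for every $f\in\cF$, a function $\bar f:\cZ\to\{0,1\}$ that is constant on each part, with at most $(N+1)^\ell$ distinct functions $\bar f$.
\end{itemize}
With probability at least $1-\beta$, every $f\in\cF$ differs from $\bar f$ on only $O(\ell^2\Lambda^2/\eps)$ records of $S$.
\end{theorem}

\subsection{Structural Results and Tools}

\subsubsection{Cells and Exceptional Sets}

The \emph{rank} $\rk(D)$ of a set $D\subseteq\cZ$ is the Littlestone dimension of the functions $f\mapsto f(z)$ with $z\in D$. It is monotone in $D$, and $\rk(\cZ)\le\ell^*$. If $\rk(D)\ge r\ge0$, then some $2^r$ points of $D$ already have rank at least $r$: take one for each leaf of a shattered tree. Put $K=2^{\ell+1}$.

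\begin{definition}[Cell]
A \emph{cell} is a set $C\subseteq\cZ$ with a \emph{prediction} $g:\cF\to\{0,1\}$ and a \emph{level} $r\in\{0,\dots,\ell^*\}$, such that:
\begin{enumerate}
\item[(C1)] $\rk\{z\in C:f(z)\ne g(f)\}<r$ for every $f\in\cF$;
\item[(C2)] for any $f_1,\dots,f_K\in\cF$, some $z\in\cZ$ has $f_i(z)=g(f_i)$ for all $i$.
\end{enumerate}
\end{definition}

A subset of a cell is again a cell, with the same prediction and level.

Given a set $D$ with $\rk(D)\le r\le\ell^*$, the procedure $\Split(D,r)$ partitions $D$ into cells of level at most $r$. If $D$ is empty, it returns nothing. Otherwise let $g$ be the $\SOA$ function of the class $\{f\mapsto f(z):z\in D\}$. By \eqref{eq:soa}, the triple $(D,g,r)$ satisfies (C1). If it also satisfies (C2), it is returned as a single cell.

If (C2) fails, there are $f_1,\dots,f_K$ such that every $z\in D$ has $f_i(z)\ne g(f_i)$ for some $i$. Partition $D$ by the first such $i$. Each part has rank at most $r-1$ by (C1), and we apply $\Split(\cdot,r-1)$ to it. All choices are fixed in advance, so $\Split$ does not use the data.

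Now fix a partition of $\cZ$ into cells. For $f\in\cF$ and a point $z$ in a cell with prediction $g$, let $\bar f(z)=g(f)$. The \emph{exceptional set} of $f$ is $E(f)=\{z:f(z)\ne\bar f(z)\}$. Let $\bar\cF=\{\bar f:f\in\cF\}$ and $\cE=\{E(f):f\in\cF\}$. The next bounds do not depend on the number of cells.

\begin{lemma}\label{lem:exc}
$\Ldim(\bar\cF)\le\ell$ and $\Ldim(\cE)\le L:=10\ell$.
\end{lemma}

\begin{proof}
Suppose that $\bar f_1,\dots,\bar f_K$ shatter a tree of depth $\ell+1$. By (C2), each node $z$ can be replaced by a point $z'$ with $f_i(z')=\bar f_i(z)$ for all $i$. Then $f_1,\dots,f_K$ shatter the new tree, which is impossible.

Next suppose that $\cE$ shatters a tree of depth $L$. Take the experts of Lemma~\ref{lem:lit}(b) for $\cF$ and for $\bar\cF$, with horizon $L$. The XOR of two experts, one from each family, follows exactly one path of the tree. Since $E(f)=f\oplus\bar f$, every path arises in this way. Hence $2^{10\ell}\le(10e)^{2\ell}$, which is false.
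\end{proof}

\subsubsection{Grades and Scores}

Let $k=\max\{n+1,2^{\ell^*}\}$, and let $k_j=2^{L-j}k$ for $0\le j\le L$.

\begin{definition}[Grade]
A set $P\subseteq\cZ$ is \emph{$j$-thick} if, for every $Q\subseteq\cZ$ with $|Q|\le k_j$, the members of $\cE$ that agree with $P$ on $Q$ form a class of Littlestone dimension at least $j$. We call $P$ \emph{admissible} if it is $j$-thick for some $j\in\{0,\dots,L\}$. The largest such $j$ is its \emph{grade}.
\end{definition}

Every member of $\cE$ is $0$-thick. Conversely, an admissible set agrees with some member of $\cE$ on any $k$ points. This is enough to lower the rank in every cell.

\begin{lemma}\label{lem:drop}
If $P$ is admissible and $C$ is a cell of level $r$ in the partition, then $\rk(C\cap P)<r$.
\end{lemma}

\begin{proof}
Otherwise some $2^r\le k$ points of $C\cap P$ have rank at least $r$. They all lie in one set $E(f)$, which contradicts (C1).
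\end{proof}

\begin{lemma}[Few supersets of top grade]\label{lem:count}
Let $T\subseteq\cZ$ have at most $n$ points and at least one admissible superset. Let $j$ be the largest grade of an admissible superset of $T$. Then at most $(2^Lk)^L$ supersets of $T$ have grade $j$.
\end{lemma}

\begin{proof}
We build a finite tree. Each node $v$ carries constraints of the form ``$z$ is in the set'' or ``$z$ is not in the set''. Let $\cE_v$ be the members of $\cE$ that satisfy them. The root requires the set to contain $T$, and children inherit the constraints of their parent. A node with $\Ldim(\cE_v)\le j$ is a leaf.

Consider a node with $i=\Ldim(\cE_v)>j$, and let $P_v=\SOA_{\cE_v}$. All members of $\cE_v$ contain $T$, so $P_v\supseteq T$. By the choice of $j$, the set $P_v$ is not $i$-thick. Hence there is a set $Q$ with $|Q|\le k_i$ such that the members of $\cE$ that agree with $P_v$ on $Q$ have dimension below $i$. Give $v$ one child that requires agreement with $P_v$ on $Q$. For each $z\in Q$, give it another child that requires disagreement with $P_v$ at $z$.

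By \eqref{eq:soa} and the choice of $Q$, every child has dimension below $i$. So the tree has at most $\prod_{i=j+1}^L(k_i+1)\le(2^Lk)^L$ leaves. The constraints at any leaf involve at most
\[
n+\sum_{i=j+1}^Lk_i=n+k_j-k\le k_j-1
\]
points.

Let $P\supseteq T$ have grade $j$. The children of each node cover all cases, so $P$ satisfies the constraints of some leaf $v$. Fix any $z\in\cZ$, and apply $j$-thickness to $z$ together with the constrained points. It shows that the members of $\cE_v$ that agree with $P$ at $z$ have dimension at least $j\ge\Ldim(\cE_v)$. Thus $\cE_v$ is nonempty and, by \eqref{eq:soa}, $P(z)=\SOA_{\cE_v}(z)$. So the leaf determines $P$.
\end{proof}

The \emph{score} of an admissible set $P$ on a multiset $S$ is
\[
\sigma_S(P)=\min_{P'}|S\cap(P\setminus P')|,
\]
where $P'$ ranges over the empty set and all admissible sets of grade higher than that of $P$.

\begin{lemma}[Properties of the score]\label{lem:score}
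Let $S$ have at most $n$ records.
\begin{enumerate}
\item[(a)] For every point $z$, we have $\sigma_S(P)\le\sigma_{S+z}(P)\le\sigma_S(P)+\ind{z\in P}$.
\item[(b)] At most $M:=(2^Lk^2)^L$ admissible sets have a positive score.
\item[(c)] If all scores are at most $\theta$, then $|S\cap E(f)|\le(L+1)\theta$ for every $f\in\cF$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds for each term of the minimum, and grades do not depend on $S$.

For (b), let $\sigma_S(P)>0$ and let $T$ be the intersection of $P$ with the support of $S$. No admissible set of higher grade contains $T$. By Lemma~\ref{lem:count}, each $T$ therefore arises from at most $(2^Lk)^L$ such sets $P$. The support has at most $k$ points, so $T$ is also its intersection with a member of $\cE$. By Lemmas~\ref{lem:exc} and~\ref{lem:lit}(a), there are at most $(n+1)^L\le k^L$ possibilities for $T$.

For (c), a minimizer $P'$ in the score of $P$ satisfies $|S\cap P|\le\theta+|S\cap P'|$. Downward induction on the grade gives $|S\cap P|\le(L-j+1)\theta$ for every $P$ of grade $j$. Each $E(f)$ is admissible.
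\end{proof}

\subsection{Main Algorithm}

\begin{algorithm}[h]
\caption{Private Reduction to a Finite Class}\label{alg:main}
\textbf{Input:} a multiset $S$ over $\cZ$; parameters $n,\eps,\delta$.
\begin{algorithmic}[1]
\State $R\gets n\ell^*+1$, \quad $\eta\gets\eps/\bigl(10(\ell^*+\ln(3/\delta))\bigr)$, \quad $W\gets6MR/(\eta\delta)$.
\State Start with the partition $\Split(\cZ,\ell^*)$.
\Loop
\State Define admissible sets and scores from the current partition.
\State Give weight $e^{\eta\sigma_S(P)}$ to each admissible $P$ with $\sigma_S(P)>0$, and weight $W$ to $\bot$.
\State Draw one of these options with probability proportional to its weight.
\If{$\bot$ is drawn}
\State \Return the partition and the map $f\mapsto\bar f$.
\EndIf
\State Let $P$ be the set drawn.
\State Replace each cell $(C,g,r)$ by $(C\setminus P,g,r)$ and the cells of $\Split(C\cap P,r-1)$.
\EndLoop
\end{algorithmic}
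\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
We analyze Algorithm~\ref{alg:main} on inputs with at most $n$ records. Each draw is from a finite set by Lemma~\ref{lem:score}(b), and the calls to $\Split$ are valid by Lemma~\ref{lem:drop}.

\medskip\noindent\textbf{Step 1: size of the output.} Whenever a point lies in the drawn set, the level of its cell drops. Hence
\begin{equation}\label{eq:hits}
\text{every point of $\cZ$ lies in at most $\ell^*$ of the drawn sets.}
\end{equation}
Each drawn set has a positive score and so contains a record. There are therefore at most $R$ draws, counting the final $\bot$.

Let $N_r$ be the largest number of cells that can descend from one call $\Split(\cdot,r)$ during the run. Then $N_0\le1$. For $r\ge1$, the call either makes at most $K$ calls at level $r-1$, or creates one cell that later makes at most $R-1$ such calls. By induction, $N_r\le\max\{K,R\}^r$. So $N\le\max\{K,R\}^{\ell^*}=2^{O(\ell^*\Lambda)}$. Lemmas~\ref{lem:exc} and~\ref{lem:lit}(a) give $|\bar\cF|\le(N+1)^\ell$.

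\medskip\noindent\textbf{Step 2: accuracy.} Let $\theta=\eta^{-1}\ln(RW/\beta)$. In a round in which some score exceeds $\theta$, the probability of $\bot$ is at most $We^{-\eta\theta}=\beta/R$. So with probability at least $1-\beta$, all scores are at most $\theta$ when the algorithm stops. We have $\ln M=O(\ell\Lambda)$ and $\eta^{-1}=O(\Lambda/\eps)$, so $\theta=O(\ell\Lambda^2/\eps)$. Lemma~\ref{lem:score}(c) gives the claimed bound.

\medskip\noindent\textbf{Step 3: privacy.} The output is a function of the sequence $o$ of draws. Let $S$ have $n-1$ records and let $S'=S+z$. Let $\mathbb P$ and $\mathbb P'$ be the laws of $o$ on these inputs. Along a fixed sequence $o$ the two runs have the same partitions. Let $Z_i$ and $Z_i'$ be their total weights in round $i$.

Call $P$ \emph{new} in a round if $\sigma_S(P)=0$ and $\sigma_{S'}(P)=1$. Under $S'$, the new sets have total weight at most $Me^\eta\le2M$. Consider any other set. By Lemma~\ref{lem:score}(a), adding $z$ leaves its weight unchanged if it does not contain $z$, and multiplies its weight by a factor in $[1,e^\eta]$ if it does. In particular, $W\le Z_i\le Z_i'$.

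Under $\mathbb P'$, some new set is drawn with probability at most $2MR/W\le\delta/3$. Every sequence with no new set has
\[
\mathbb P'(o)\le e^{\eta\ell^*}\mathbb P(o)\le e^{\eps/2}\mathbb P(o),
\]
by \eqref{eq:hits} and $Z_i\le Z_i'$.

For the other direction, let $\chi_i$ indicate that the $i$th draw is a set containing $z$. Let $\kappa_i$ be its conditional mean under $\mathbb P$, given the earlier draws. Both are zero after the algorithm stops. Then $Z_i'/Z_i\le1+(e^\eta-1)\kappa_i+2M/W$. Adding $z$ lowers no weight, so whenever $\mathbb P(o)>0$,
\[
\ln\frac{\mathbb P(o)}{\mathbb P'(o)}\le\sum_i\ln\frac{Z_i'}{Z_i}\le2\eta\sum_i\kappa_i+\eta .
\]
The conditional mean of $e^{-\chi_i}$ is $1-(1-1/e)\kappa_i\le e^{-\kappa_i/2}$. Hence $\exp\bigl(\sum_i(\kappa_i/2-\chi_i)\bigr)$ has mean at most one under $\mathbb P$. By Markov's inequality and \eqref{eq:hits}, with probability at least $1-\delta/3$,
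\[
\sum_i\kappa_i\le2\bigl(\ell^*+\ln(3/\delta)\bigr).
\]
On this event the log-ratio is at most $5\eta(\ell^*+\ln(3/\delta))=\eps/2$.

So $\mathbb P$ and $\mathbb P'$ are $(\eps/2,\delta/3)$-close. A replacement is one deletion followed by one addition, and $(1+e^{\eps/2})\delta/3\le\delta$. The algorithm is therefore $(\eps,\delta)$-DP.
\end{proof}

\subsection{Query Release and the Tester}

\begin{theorem}[Relative-error release for Littlestone classes]\label{thm:release}
For every $\zeta\in(0,1/2)$, there is an $(\eps,\delta)$-DP algorithm that takes $n$ records $S$ and outputs numbers $(a_f)_{f\in\cF}$ with the following guarantee. With probability at least $1-\beta$, for all $f\in\cF$,
\[
|a_f-f(S)|\le\zeta f(S)+\alpha,\qquad\text{where }\alpha=\widetilde O\Bigl(\frac{\ell\,(\ell^*)^{3/2}\Lambda^{9/2}}{\zeta\eps}\Bigr).
\]
The numbers $a_f$ take finitely many distinct values.
\end{theorem}

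\begin{proof}
Apply Theorem~\ref{thm:reduce}, replace each record by its part, and run PREM (Lemma~\ref{lem:prem}) on the $N$ parts with the queries $\bar\cF$. Give each stage the parameters $(\eps/2,\delta/2,\beta/2)$, and let $a_f$ be the answer to $\bar f$. For a fixed partition, neighbors are mapped to neighbors. Privacy follows by composition.

We have $\log N=O(\ell^*\Lambda)$ and $\log|\bar\cF|=O(\ell\ell^*\Lambda)$, so the additive error $\alpha_0$ of PREM obeys the stated bound. Also $|\bar f(S)-f(S)|\le\tau=O(\ell^2\Lambda^2/\eps)$ for all $f$. Hence $|a_f-f(S)|\le\zeta f(S)+\alpha_0+2\tau$. Since $\ell\le\Lambda$, the term $2\tau$ obeys the bound too.
\end{proof}

\begin{theorem}[Upper bound for Littlestone classes]\label{thm:tester}
Let $\cH$ have Littlestone dimension at most $\ell$ and dual Littlestone dimension at most $\ell^*$, and let $\zeta\in(0,1/2)$. There is a non-interactive $(\eps,\delta)$-DP protocol whose output $\widehat\opt$ satisfies, with probability at least $1-\beta$,
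\[
|\widehat\opt-\opt_\cH|\le\zeta\,\opt_\cH+\widetilde O\Bigl(\frac{\ell\,(\ell^*)^{3/2}\Lambda^{9/2}}{\zeta\eps}\Bigr).
\]
In particular, taking $\beta=0.1$, we have $t_\cH(n,\eps,\delta)=\widetilde O\bigl(\ell(\ell^*)^{3/2}\Lambda^{9/2}/\eps\bigr)$.
\end{theorem}

\begin{proof}
Let $\cZ=\cX\times\{\pm1\}$, and let $\cF$ consist of the queries $f_h(x,y)=\ind{h(x)\ne y}$. Then $\Ldim(\cF)=\Ldim(\cH)$. The dual of $\cF$ is the union of two classes of dimension at most $\ell^*$, one for each $y$. Its dimension is at most $2\ell^*+1$, by Lemma~\ref{lem:lit}(c).

Each party publishes the output of Theorem~\ref{thm:release} on its own data, with failure probability $\beta/2$. Call these outputs $a^A$ and $a^B$, and let $\widehat\opt=\min_h(a^A_{f_h}+a^B_{f_h})$. When both releases are accurate,
\[
(1-\zeta)\opt_\cH-2\alpha\le\widehat\opt\le(1+\zeta)\opt_\cH+2\alpha .
\]
For the tester, take $\zeta=1/4$ and output $\Match$ exactly when $\widehat\opt\le2\alpha$. This has resolution $\lceil6\alpha\rceil$.
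\end{proof}

A class of finite Littlestone dimension has finite dual dimension (Lemma~\ref{lem:lit}(d)). So Theorem~\ref{thm:tester} gives part~1 of Theorem~\ref{thm:main}. Part~2 is Corollary~\ref{cor:order}, and part~3 follows from Theorem~\ref{thm:vc} and Proposition~\ref{prop:all}.

\section{Pure Differential Privacy}

\subsection{From Testers to Communication Protocols}

\begin{lemma}\label{lem:comm}
Suppose that $\cH$ has an $(\eps,0)$-tester with resolution $t$ at some size $n\ge kt$. Then $\Real_k(\cH)$ has a one-way public-coin protocol with error at most $0.01$ that uses $O(e^{4\eps kt})$ bits.
\end{lemma}

\begin{proof}
Fix $x_0\in\cX$. For $y\in\{\pm1\}$, each party takes $t$ copies of each of its $k$ records and pads with $(x_0,y)$. If some $h$ realizes the $2k$ records, then $\opt_\cH=0$ for $y=h(x_0)$. If none does, then $\opt_\cH\ge t$ for both values of $y$. So it suffices to estimate both acceptance probabilities within $0.1$, and to accept if either estimate exceeds $1/2$.

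Fix $y$ and reference inputs $a_0,b_0$, and let $K=e^{\eps kt}$. Put $u_a=\phi_a/\phi_{a_0}$ and $v_b=\mathbf 1_\Match\,\psi_b/\psi_{b_0}$. By group privacy, every transcript law is absolutely continuous with respect to the law on $(a_0,b_0)$. Under that reference law, $u_a,v_b\in[0,K]$ almost surely, and the mean of $u_av_b$ is the acceptance probability on $(a,b)$.

Public coins draw $O(K^4)$ independent transcripts from the reference law. For each, Alice sends a random bit with mean $u_a/K$. Bob multiplies it by $Kv_b$ and averages. The terms lie in $[0,K^2]$, so Hoeffding's inequality gives the required accuracy.
\end{proof}

\begin{theorem}[Characterization under pure DP]\label{thm:pure}
Let $\cH$ have finite VC dimension and fix $\eps\in(0,1]$. Then $t_\cH(n,\eps,0)=o(n)$ if and only if, for every $k$, the problem $\Real_k(\cH)$ has a bounded-error public-coin protocol with finite worst-case communication.
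\end{theorem}

\begin{proof}
If the resolution is $o(n)$, then for each $k$ Lemma~\ref{lem:comm} applies at some $n$.

Conversely, fix $\gamma\in(0,1)$. We give a tester with resolution $\lceil\gamma n\rceil$ for all large $n$. By Lemma~\ref{lem:net}(a) there is a $k$, independent of $n$, with the following property. With probability at least $0.999$, a random set of $k$ records from a dataset contains a mistake of every $h$ that makes at least $\gamma n/2$ mistakes on that dataset. (Sampling without replacement only helps.) So if $\opt_\cH\ge\gamma n$, a pair of such samples is realizable with probability at most $0.002$.

Take a protocol for $\Real_k(\cH)$ with error $0.001$ that exchanges exactly $c$ bits, the last being the answer. Each party draws $J=\lfloor n/k\rfloor$ disjoint random groups of $k$ records. For each $j\in[J]$, public coins supply fresh coins for the protocol and a uniform string $\tau_j\in\{0,1\}^c$. Alice computes the bit saying whether, on her $j$th group, her messages are consistent with the transcript $\tau_j$. She releases this bit plus Laplace noise of scale $1/\eps$; call the result $A_j$. Bob releases $B_j$ in the same way. A record affects only one bit, so this is $\eps$-DP.

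Let $V_j=2^cA_jB_j\ind{\tau_j\text{ accepts}}$. Given the groups, the $V_j$ are independent with variance $O(4^c/\eps^4)$. The mean of $V_j$ is the acceptance probability of the protocol on the $j$th pair of groups. If $\opt_\cH=0$, the average of these means is at least $0.999$. If $\opt_\cH\ge\gamma n$, the average has expectation at most $0.003$, and so is at most $0.1$ with probability at least $0.97$. By Chebyshev's inequality, comparing $\frac1J\sum_jV_j$ with $1/2$ gives a tester once $n$ is large.
\end{proof}

\subsection{Testing Versus Learning}

\begin{theorem}[Testing implies learning]\label{thm:learn}
There is a universal constant $C$ with the following property. Let $\cX$ be finite and let $\cH$ have VC dimension $d\ge1$. Suppose that $\cH$ has an $(\eps,0)$-tester with resolution $t$ at some size $n\ge Cd^2t$. Then $\cH$ has a $(1,0)$-DP PAC learner, with constant accuracy and confidence, that uses at most $Ce^{C\eps d^2t}$ examples.
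\end{theorem}

\begin{proof}
We approximate each hypothesis by ones that a few records determine, following Bays, Kaplan and Simon~\cite{BKS} and the minimax argument of \cite{MY16}. Call $h'\in\cH$ \emph{$k$-teachable} if it is the only member of $\cH$ consistent with some $k$ labeled records.

Fix $h\in\cH$ and a distribution $\mathcal D$ on $\cX$. By Lemma~\ref{lem:net}(a), there are $O(d)$ points such that every hypothesis that agrees with $h$ on them differs from $h$ on $\mathcal D$-measure at most $0.01$. By Lemma~\ref{lem:net}(b), another $O(d^2)$ points single out one of these hypotheses. That hypothesis is $k$-teachable for some $k=O(d^2)$ that depends only on $d$. By the minimax theorem, there is a distribution $\mathcal Q_h$ on $k$-teachable hypotheses with
\[
\Pr_{h'\sim\mathcal Q_h}[h'(x)\ne h(x)]\le0.01\qquad\text{for every }x\in\cX .
\]

Now let Alice hold $h$ and Bob hold $x$. Alice draws $h'\sim\mathcal Q_h$ and takes $k$ records that determine it. Bob takes $k$ copies of $(x,+1)$. The union is realizable exactly when $h'(x)=+1$. By Lemma~\ref{lem:comm}, Bob can compute $h(x)$ with error at most $0.02$ from one message of $O(e^{4\eps kt})$ bits. Lemma~\ref{lem:net}(c) turns this protocol into the learner.
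\end{proof}

\begin{example}[Easy to learn, hard to test]\label{ex:pairs}
Let $\cX=(\mathbb N\times\{0,1\})\cup\{o\}$. For $i<j$, let $h_{ij}$ be positive exactly at $(i,0)$ and $(j,1)$. This class has Littlestone dimension at most two. Evaluating $h_{ij}(x)$ takes two equality tests. So by Lemma~\ref{lem:net}(c), every finite restriction is learnable under pure DP from $O(1)$ examples.

Suppose that there is a tester with resolution $t\le n$ and $te^{\eps t}\delta\le1/40$. Alice encodes $i$ by $t$ positive copies of $(i,0)$, Bob encodes $j$ by $t$ positive copies of $(j,1)$, and both pad with $(o,-1)$. Then $\opt_\cH=0$ if $i<j$, and $\opt_\cH\ge t$ if $i>j$. By group privacy, this contradicts Lemma~\ref{lem:order} with $s=1$ and $\lambda=\max\{1,\eps t\}$.

Hence $t_\cH(n,\eps,0)>n$. For fixed $\eps$ and $\delta=n^{-a}$ we get $t_\cH=\Omega(\log n)$, so the bound in part~1 of Theorem~\ref{thm:main} cannot be replaced by a constant.
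\end{example}

\appendix
\section{Helper Lemmas}\label{app}

\begin{lemma}[VC and Littlestone classes]\label{lem:lit}\leavevmode
\begin{enumerate}
\item[(a)] (Sauer--Shelah) A class of VC dimension at most $d$ induces at most $(n+1)^d$ labelings on $n$ points.
\item[(b)] (\cite{BPS}) Let $\Ldim(V)\le\ell$ and $T\ge\ell\ge1$. There is a family of at most $\sum_{i\le\ell}\binom Ti\le(eT/\ell)^\ell$ deterministic experts, each of which labels $z_i$ as a function of $z_1,\dots,z_i$, with the following property. For every $v\in V$ and every sequence $z_1,\dots,z_T$, some expert outputs $v(z_1),\dots,v(z_T)$.
\item[(c)] The Littlestone dimension equals the optimal deterministic online mistake bound~\cite{Lit}. Hence a union of two classes of dimension at most $\ell$ has dimension at most $2\ell+1$: run an optimal learner for the first class, and switch to one for the second after $\ell+1$ mistakes.
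\item[(d)] (Shelah and Hodges; see \cite{ALMM}) A class has infinite Littlestone dimension if and only if it contains $m$ thresholds for every $m$. This condition is self-dual, so the Littlestone dimension and its dual are finite together.
\end{enumerate}
\end{lemma}

\begin{lemma}[Ramsey's theorem \cite{ER}]\label{lem:ramsey}
Let $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{i+1}(x)=2^{\mathrm{twr}_i(x)}$. Let $u>r\ge2$, $q\ge2$ and $m\ge\mathrm{twr}_r(3uq\log_2q)$. Every coloring of the $r$-subsets of $[m]$ with $q$ colors has a set of $u$ points whose $r$-subsets all receive the same color.
\end{lemma}

\begin{lemma}[Hilbert's inequality \cite{HLP}]\label{lem:hilbert}
For all $u,v\in\mathbb R^w$, we have $\bigl|\sum_{x\ne y}u_xv_y/(x-y)\bigr|\le\pi\|u\|_2\|v\|_2$.
\end{lemma}

\begin{lemma}[PREM {\cite[Theorem 3.1]{PREM}}]\label{lem:prem}
Let $\eps\in(0,1]$, $\delta,\beta\in(0,1)$ and $\zeta\in(0,1/2)$. Let $\mathcal G$ be a family of $\{0,1\}$-valued queries on a domain of size $N$. There is an $(\eps,\delta)$-DP algorithm on datasets $S$ of size $n$ whose answers satisfy, with probability at least $1-\beta$, $|a_f-f(S)|\le\zeta f(S)+\alpha_0$ for all $f\in\mathcal G$, where
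\[
\alpha_0=\widetilde O\Bigl(\frac1{\zeta\eps}\Bigl(\log n\cdot\log\frac1\delta\Bigr)^{3/2}\sqrt{\log N}\,\log\frac{|\mathcal G|}\beta\Bigr).
\]
\end{lemma}

\begin{lemma}[Nets, teaching sets and pure private learning]\label{lem:net}
Consider a class of VC dimension at most $d$ on a finite domain, where $d\ge1$.
\begin{enumerate}
\item[(a)] (\cite{HW}) For any distribution and $\gamma\in(0,1)$, with probability at least $0.999$, a sample of $O((d/\gamma)\log(2/\gamma))$ independent points meets every set of the class that has measure at least $\gamma$.
\item[(b)] (\cite{HWLW}) If the class is nonempty, some member is determined within the class by its values on $O(d^2)$ points.
\item[(c)] (\cite{FX}) Suppose that, when Alice holds a member $h$ and Bob holds a point $x$, Bob can compute $h(x)$ with error at most $1/4$ from public coins and one $c$-bit message. Then the class has a $(1,0)$-DP PAC learner, possibly improper, with constant accuracy and confidence, that uses $O(c)$ examples.
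\end{enumerate}
\end{lemma}

\end{document}
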